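\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\A}{\mathcal{A}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\spl}{\mathrm{splice}}

\title{Dynamic Rank-Maximal Matchings by Splicing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study bipartite graphs $G=(\A\cup\p,E)$ in which applicants $\A$ assign ranks to posts $\p$. A matching is {\em rank-maximal} if its numbers of edges of rank $1,2,\ldots$ form a lexicographically largest vector. Nimbhorkar and Rameshwar showed that, when one vertex or edge is added or deleted, such a matching can be updated in $O(r(m+n))$ time. Here $n$ and $m$ count vertices and edges, and $r$ is the largest rank that a rank-maximal matching uses.

We give a short, self-contained proof of this theorem. We rerun the static algorithm of Irving et al.\ with one extra step per stage, which splices the current matching with the old one. A single exchange lemma then shows that a stage needs at most two augmentations. All types of update are treated at once, and no preprocessing is needed: apart from the instance, only the matching is kept between updates.
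\end{abstract}

\section{Introduction}
We study the assignment of applicants to posts when only the applicants have preferences, a model used for the allocation of jobs \cite{HZ79} and of housing \cite{Yuan96}. An instance is a bipartite graph $G=(\A\cup\p,E)$ with a positive integer rank on each edge. Smaller ranks are better, and a preference list may have ties and gaps. A {\em rank-maximal} matching has as many rank~$1$ edges as possible, among such matchings as many rank~$2$ edges as possible, and so forth. The notion is due to Irving \cite{Irving03}. Irving et al.\ \cite{IKMMP06} compute such a matching in $O(\min(n+r,r\sqrt n)m)$ time, where $n$ is the number of vertices, $m$ the number of edges, and $r$ the largest rank in the solution.

In the dynamic problem, a rank-maximal matching is known and the instance undergoes an {\em update}: an edge, or a vertex together with its edges, is added or deleted. All other edges keep their ranks. The task is to restore rank-maximality faster than by starting afresh.

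{\bf Related work: }Nimbhorkar and Rameshwar \cite{NR17} (see also \cite{NR19}) solve this problem in $O(r(m+n))$ time. They record the reduced graphs that the algorithm of \cite{IKMMP06} builds for the old instance, and turn each into its counterpart for the new instance. This requires following how the even, odd and unreachable labels change, and which discarded edges must return. Addition and deletion of a vertex each have their own algorithm and case analysis, and an edge update is simulated by two vertex updates.

Independently, Ghosal, Kunysz and Paluch \cite{GKP} handle the arrival of a vertex in the better time $O(\min(rn,n^2)+m)$, by applying one alternating path. They too store the old reduced graphs, and their analysis compares the old and new decompositions in finer detail.

\subsection{Our Contribution}
We give a simpler proof of the main theorem of \cite{NR17}, in the following form.

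\begin{theorem}\label{thm:main}
Let $H$ be an instance with $n$ vertices and $m$ edges, obtained from $G$ by adding or deleting one vertex or one edge. Given $H$, the update, and any rank-maximal matching $M$ in $G$, a rank-maximal matching in $H$ can be computed in $O(r(m+n))$ time. Here $r$ is the largest rank used by a rank-maximal matching ($r=1$ if there are no edges), and it may be measured in either $G$ or $H$.
\end{theorem}

The bound is deterministic and worst-case. Since no auxiliary data are required, the theorem applies to each update of any sequence.

The simplification is that we never compare the reduced graphs of the two instances. Those of $G$ do not appear at all, and those of $H$ are built from scratch. Everything we use about the update is in Lemma~\ref{lem:splice}, whose proof is one paragraph. The rest is an analysis of the static algorithm, which we include in full. The only result quoted is Berge's theorem \cite{Berge57} that a matching is maximum if and only if it has no augmenting path.

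The stages and pruning rules we use are those of \cite{IKMMP06}. The plan of reusing the old matching so that each stage needs a bounded number of augmentations is from \cite{NR17}. Exchanging components of a symmetric difference is a standard argument: it is used in \cite{NR17} to compare the sizes of the old and new optima, and \cite{GKP} show that after an arrival the two optima need differ in only one path. What we add is to perform the exchange as a step of the algorithm, on a matching that is not yet optimal.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes notation and proves a classical fact on maximum matchings. Section~\ref{sec:overview} introduces splicing and outlines its use. Section~\ref{sec:algo} presents the algorithm and proves Theorem~\ref{thm:main}. Section~\ref{sec:disc} has some closing remarks.

\section{Preliminaries}\label{sec:prelim}
We identify subgraphs with their edge sets and write $\oplus$ for symmetric difference. A matching {\em covers} a set of vertices if it matches all of them. Augmenting a matching never unmatches a vertex.

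\paragraph{Maximum matchings in bipartite graphs:}
The next lemma is a form of the Dulmage--Mendelsohn decomposition \cite{DM58}. The values $0,1,\frac12$ correspond to the usual labels even, odd and unreachable.

\begin{lemma}\label{lem:dm}
Given a maximum matching $N$ in a bipartite graph $F$, one can compute in linear time a labelling $y:\A\cup\p\to\{0,\frac12,1\}$ with the following properties. Call an edge $(a,p)$ of $F$ {\em tight} if $y(a)+y(p)=1$.
\begin{itemize}
\item[(a)] A matching in $F$ is maximum if and only if its edges are tight and it covers all vertices with $y>0$.
\item[(b)] If $a\in\A$ and $p\in\p$ have $y(a)=y(p)=0$, then the tight edges together with a new edge $(a,p)$ contain an augmenting path for $N$.
\end{itemize}
\end{lemma}
\begin{proof}
Direct the edges of $N$ from $\p$ to $\A$, and the other edges from $\A$ to $\p$. Let $S$ be the set of vertices reachable from an unmatched applicant, and $T$ the set of vertices from which an unmatched post is reachable. These are disjoint, as $N$ has no augmenting path. In $S$, label applicants $0$ and posts $1$. In $T$, label applicants $1$ and posts $0$. Label all other vertices $\frac12$.

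For an edge $(a,p)$ of $F$, $a\in S$ implies $p\in S$: either the edge is directed towards $p$, or it is in $N$ and is the only arc entering the matched vertex $a$. Symmetrically, $p\in T$ implies $a\in T$. So a label $0$ at one end forces a label $1$ at the other, and $y(a)+y(p)\ge1$ always. Hence every matching $L$ in $F$ satisfies
\[
|L|\ \le \sum_{(a,p)\in L}\bigl(y(a)+y(p)\bigr)\ \le \sum_{u\in\A\cup\p} y(u),
\]
with equality throughout exactly when $L$ meets the condition in (a). For an edge of $N$, the arc $p\to a$ gives the converses of both implications. Its ends are thus both in $S$, both in $T$, or both in neither, and it is tight. Vertices unmatched in $N$ have label $0$. So $N$ attains equality, which proves (a).

In (b) we have $a\in S$ and $p\in T$. Use the new edge to join a directed path within $S$, from an unmatched applicant to $a$, to a directed path within $T$, from $p$ to an unmatched post. All edges within $S$ or within $T$ are tight.\qed
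\end{proof}

\paragraph{Rank-maximal matchings:}
The {\em signature} of a matching $L$ is $\rho(L)=(x_1,x_2,\ldots)$, where $x_k$ is its number of rank~$k$ edges. We write $\succeq$ for the lexicographic order, which is preserved under adding a vector to both sides. A matching is rank-maximal if its signature is largest in this order.

For an instance or matching $L$, let $L_i$ denote its edges of rank at most $i$. If $M$ is rank-maximal in $G$, then $M_i$ is rank-maximal in $G_i$, because a matching of $G_i$ that beats $M_i$ also beats $M$.

\section{Splicing and overview}\label{sec:overview}
Regard a vertex that is absent from $G$ or $H$ as present but isolated. Every update then has the same form:
\begin{center}
{\em $G$ and $H$ differ only in edges incident on one vertex $v$.}
\end{center}
For an edge update, $v$ is either end of the edge. From now on, fix $v$ and a rank-maximal matching $M$ in $G$.

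\begin{definition}[Splice]
Let $L$ be a matching in $H_i$, and let $Q$ be the component of $M_i\oplus L$ containing $v$ (empty if no edge of $M_i\oplus L$ meets $v$). Define $\spl_i(L)=M_i\oplus Q$.
\end{definition}

So the splice follows $L$ along $Q$ and follows $M_i$ elsewhere. It can be computed in linear time.

\begin{lemma}\label{lem:splice}
For every matching $L$ in $H_i$, the set $L'=\spl_i(L)$ is a matching in $H_i$ with
\[
\rho(L')\succeq\rho(L)\qquad\text{and}\qquad |M_i|-1\le|L'|\le|M_i|+1 .
\]
\end{lemma}
\begin{proof}
Since $Q$ is a whole component of $M_i\oplus L$, both $L'=M_i\oplus Q$ and $L''=L\oplus Q$ are matchings. At $v$, the matching $L'$ agrees with $L$, and $L''$ agrees with $M_i$. Away from $v$ the two instances coincide. So $L'\subseteq H_i$ and $L''\subseteq G_i$, and the rank-maximality of $M_i$ gives $\rho(M_i)\succeq\rho(L'')$. The two matchings have only traded edges, so
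\[
\rho(L')+\rho(L'')=\rho(L)+\rho(M_i),
\]
and therefore $\rho(L')\succeq\rho(L)$. Finally, $Q$ is an alternating path or cycle (or empty), so applying it changes the size of $M_i$ by at most one.\qed
\end{proof}

At stage $i$, the algorithm of Irving et al.\ augments an optimum for the smaller ranks until it is an optimum of $H_i$. Only the number of augmentations keeps a stage from running in linear time. We apply Lemma~\ref{lem:splice} at both ends of the stage. Splicing the initial matching does no harm to its signature and leaves it with at least $|M_i|-1$ edges. Splicing an optimum of $H_i$ gives another optimum, so the final matching has at most $|M_i|+1$ edges. Two augmentations are therefore enough.

\section{The Algorithm}\label{sec:algo}
\subsection{Description of the algorithm}
Algorithm~\ref{algo:update} maintains a matching $N$, a set $F$ of usable edges, and a set $X$ of vertices that must stay matched. A {\em stage} is one pass through the loop. Without line~\ref{l:splice}, this is the algorithm of \cite{IKMMP06}, skipping the ranks at which no edge survives.

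\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE The instance $H$, the vertex $v$, and a rank-maximal matching $M$ in $G$.
\ENSURE A rank-maximal matching in $H$.
\STATE $N,F,X\gets\emptyset$; \ $i\gets0$.
\WHILE{$H$ has an edge of rank greater than $i$ with no end in $X$}
\STATE\label{l:add} Set $i$ to the least rank of such an edge. Add to $F$ all rank~$i$ edges of $H$ with no end in $X$.
\STATE\label{l:splice} $N\gets\spl_i(N)$.
\STATE\label{l:aug} Augment $N$ in $F$ until no augmenting path remains.
\STATE\label{l:prune} Compute $y$ for $F$ and $N$ by Lemma~\ref{lem:dm}. Keep only the tight edges in $F$, and add the vertices with $y>0$ to $X$.
\ENDWHILE
\RETURN $N$.
\end{algorithmic}
\caption{Update after any change at the vertex $v$}\label{algo:update}
\end{algorithm}

\subsection{Analysis of the algorithm}
\begin{lemma}\label{lem:inv}
Whenever the loop condition is tested, $F\subseteq H_i$, the rank-maximal matchings of $H_i$ are exactly the matchings in $F$ that cover $X$, and $N$ is one of them.
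\end{lemma}
\begin{proof}
This is trivial for $i=0$. Consider a stage that raises the index from $j$ to $i$, and let $F$ and $X$ have their values after line~\ref{l:add}. Call a matching $L$ in $H_i$ {\em eligible} if $L_j$ is rank-maximal in $H_j$. We claim that
\begin{equation}\label{eq:elig}
L\text{ is eligible}\iff L\subseteq F\text{ and }L\text{ covers }X.
\end{equation}
If $L$ is eligible, then by induction $L_j$ lies in $F$ and covers $X$. The other edges of $L$ thus avoid $X$, so they have rank $i$ and were added in line~\ref{l:add}. Conversely, let $L\subseteq F$ cover $X$. The added edges avoid $X$, so $L_j$ alone covers $X$. It lies in the previous $F$, and is rank-maximal in $H_j$ by induction. This proves (\ref{eq:elig}).

By (\ref{eq:elig}), eligible matchings use no rank strictly between $j$ and $i$, so their signatures differ only in entry $i$. Every rank-maximal matching of $H_i$ is eligible. Hence the rank-maximal matchings of $H_i$ are exactly the eligible matchings of largest size.

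The matching $N$ is eligible when the stage begins. By Lemma~\ref{lem:splice}, line~\ref{l:splice} does not lower its signature, and in particular does not lower the first $j$ entries lexicographically. So $N$ remains eligible and lies in $F$. Line~\ref{l:aug} keeps $X$ covered, so it ends with $N$ both eligible and maximum in $F$.

It follows that the rank-maximal matchings of $H_i$ are exactly the maximum matchings of $F$ that cover $X$, and $N$ is one of them. By Lemma~\ref{lem:dm}(a), these are the matchings that consist of tight edges and cover both $X$ and the vertices with $y>0$. This is the required statement after line~\ref{l:prune}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
{\bf Correctness: }Let $L$ be rank-maximal in $H$, and consider the final $i$ and $X$. By Lemma~\ref{lem:inv}, $L_i$ covers $X$. Every edge of rank greater than $i$ meets $X$, so $L=L_i$. Thus $\rho(N)=\rho(L)$.

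\smallskip\noindent
{\bf Time per stage: }Let $\mu_i$ be the common size of the rank-maximal matchings of $H_i$. By Lemma~\ref{lem:splice}, the splice of such a matching is again rank-maximal, so for every $i$
\begin{equation}\label{eq:size}
|M_i|-1\le\mu_i\le|M_i|+1 .
\end{equation}
Line~\ref{l:aug} starts with $|N|\ge|M_i|-1$, by Lemma~\ref{lem:splice}, and ends with $|N|=\mu_i$, by Lemma~\ref{lem:inv}. It therefore makes at most two augmentations, using at most three graph searches. These searches, the other lines and the loop test all take $O(m+n)$ time.

\smallskip\noindent
{\bf Number of stages: }A stage that raises the index from $j$ to $i$ has $\mu_i>\mu_j$. This is clear for the first stage. In a later stage, any edge added in line~\ref{l:add} avoids $X$, so both its ends had label $0$ in the preceding stage. By Lemma~\ref{lem:dm}(b), $F$ then has a matching of size $\mu_j+1$, while its maximum matchings have size $\mu_i$.

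Let $r_G$ and $r_H$ be the values of $r$ in $G$ and $H$. Since $\mu_i>\mu_j$, the rank-maximal matchings of $H$ have an edge of rank greater than $j$. So every stage starts with $j<r_H$, and there are at most $r_H$ stages. For $i\ge r_G$ we have $M_i=M$, so by (\ref{eq:size}) only three values of $\mu_i$ are possible, and at most three stages have $i\ge r_G$. So there are also at most $r_G+2$ stages. The total time is $O(\min(r_G,r_H)(m+n))$.\qed
\end{proof}

\section{Discussion}\label{sec:disc}
One splicing step per stage turns the static algorithm into an update algorithm for vertices and edges alike. For a vertex update, a single augmentation per stage suffices. Indeed, if $v$ is added, it is unmatched in $M_i$, so every splice has $|M_i|$ or $|M_i|+1$ edges. If $v$ is deleted, it is unmatched in $L$, so every splice has $|M_i|-1$ or $|M_i|$ edges. Also, splicing the output once more, against all of $M$, gives a rank-maximal matching of $H$ that differs from $M$ in at most one alternating path or cycle.

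Our argument does not give the faster bound of \cite{GKP} for vertex arrivals, nor their guarantee that the number of changed edges is smallest possible. It would be interesting to know whether splicing leads to a short proof of those results too.

\end{document}
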